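\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nib}{\mathtt{Nibble}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A Short Analysis of Local Clustering by Truncated Random Walks,\\
with an Application to Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the local clustering theorem of
Spielman and Teng. The proof applies to their algorithm \texttt{Nibble},
with their constants. It rests on one telescoping sum, which limits how much
the level sets of a random walk can expand over all times and all thresholds
together. Truncating the walk does not affect this limit.

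The same proof allows a shorter walk, which saves one logarithmic factor in
the conductance guarantee and two in the running time. It also allows a more
natural stopping rule, which the original analysis could not handle.
We finish by deriving the nearly-linear time partitioning theorem.
\end{abstract}

\section{Introduction}

Suppose that a vertex $v$ of a huge graph lies in a set $S$ from which few
edges leave. The local clustering problem is to find a comparable set by
exploring outward from $v$, doing an amount of work roughly proportional to the
size of the answer. Spielman and Teng~\cite{ST} solved it with an algorithm
called \texttt{Nibble}. The algorithm runs a random walk from $v$, discards
small probabilities, and tests the sets on which the remaining probability is
most concentrated. Their analysis is much more intricate than their algorithm.
The purpose of this paper is to replace it with a short one.

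\subsection{Local Clustering}

Let $m$ be the number of edges. The theorem of~\cite{ST} says that if $S$ has at
most two thirds of the volume and conductance at most $c\phi^2/\log^3m$, then
from half of the starting vertices in $S$, weighted by degree, \texttt{Nibble}
finds a set of conductance at most $\phi$ that overlaps $S$.

The original proof follows the curve that Lov\'asz and Simonovits~\cite{LS}
attach to a random walk. It divides time into epochs and follows a sequence of
points on the curve in order to select an epoch and a scale. Within that epoch it
bounds the curve, by induction, with a decaying square-root function. Three of
its lemmas treat small and large scales separately. Kwok and Lau~\cite{KL} and
Oveis Gharan and Trevisan~\cite{OT} use the same curve to trade conductance
against volume. Kwok, Lau and Lee~\cite{KLL} analyze truncated walks spectrally,
through Cheeger-type inequalities.

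Other work changes the algorithm. Andersen, Chung and Lang~\cite{ACL} use
personalized PageRank. Andersen and Chung~\cite{AC} simplified that analysis.
Theirs is the simplest earlier proof of a local clustering theorem that we know,
and recent algorithms still rely on it~\cite{WY,CWY}. It needs the analysis of the
push procedure for approximate PageRank, a harmonic sum to choose a starting
scale, a ``sharp drop'' lemma, and an iteration of that lemma along a growing
sequence of sets (see~\cite[Section~3]{KLL}). Andersen and Peres~\cite{AP} use
the volume-biased version of the evolving set process of Morris and
Peres~\cite{MP}, which they analyze by martingales and the Diaconis--Fill
coupling. These algorithms are faster than \texttt{Nibble}, and we do not improve
on their bounds.

Our proof selects no epoch or scale, guesses no bounding function, and builds no
sequence of sets. Spread the probability of each vertex evenly over its edges,
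and let $a_t(k)$ be the $k$th largest of the resulting $2m$ numbers at time $t$.
A telescoping sum shows that if \texttt{Nibble} fails at scale $k$, then the time
average of $a_t(k)$ is at most a small multiple of $1/(k\log m)$. This cannot
happen for every $k$, because $\sum_k a_t(k)=1$.

Several ingredients come from earlier work. The quantity we telescope is the
Lov\'asz--Simonovits curve, and~\eqref{eq:oneset} below is their one-step
inequality for the case of a single set; a form of it also underlies~\cite{MP}.
Lemma~\ref{lem:total} can be viewed as a deterministic, single-scale counterpart
of the bound of Andersen and Peres~\cite[Lemma~1]{AP} on the sum of squared
conductances of evolving sets. The harmonic sum plays the role it has
in~\cite{AC}. The estimates on escape, truncation, overlap and running time are
from~\cite{ST}, and we reprove them in a few lines each. Our contribution is
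Lemma~\ref{lem:total} and its use in Lemma~\ref{lem:success}. Steps~2 and~3
below take the place of items 2.9--2.12 and 2.14--2.17 of~\cite{ST}.

\subsection{Nearly Linear-Time Partitioning}

By removing the outputs of \texttt{Nibble} one after another, Spielman and Teng
find a sparse cut of nearly optimal balance in nearly-linear time. We prove this
result in Section~\ref{sec:partition}. The reduction is theirs. We add one line
to it to cover the smallest scale, and we shorten its probabilistic step.

\section{Clusters and Conductance}

Let $G=(V,E)$ be an undirected, unweighted graph. Self-loops are allowed, with
multiplicity, and each adds $1$ to the degree of its vertex. Let $A$ be the
adjacency matrix and $d$ the vector of degrees, which we take to be positive.
For $C\subseteq V$, let $\mu(C)=\sum_{u\in C}d(u)$ be its \emph{volume}, and let
$\partial(C)$ be the number of edges between $C$ and $V-C$. The
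\emph{conductance} of a nonempty proper subset $C$ is
\[
  \Phi(C)=\frac{\partial(C)}{\min(\mu(C),\mu(V-C))}.
\]
We write $\mu(V)=2m$ and assume $m>1$.

Inequalities between vectors are entrywise. We write $p(C)=\sum_{u\in C}p(u)$
and $x_+=\max(x,0)$. The indicator vector of $C$ is $\chi_C$, and $d_C$ is the
vector that equals $d$ on $C$ and $0$ elsewhere.

Given $p\ge0$, call $p(u)/d(u)$ the \emph{density} at $u$. A \emph{sweep set} of
$p$ is a prefix of the list of vertices in decreasing order of density, with ties
broken lexicographically. Among the sweep sets are the \emph{level sets}
\[
  C_z(p)=\{u : p(u)>z\,d(u)\},\qquad z\ge0.
\]
The vector $p$ is recovered from them by
\begin{equation}\label{eq:layers}
  p=\int_0^\infty d_{C_z(p)}\,dz .
\end{equation}

\subsection{The Algorithm \texttt{Nibble}}

The lazy random walk has matrix
$M=\frac12(\mathrm{Id}+A\,\mathrm{diag}(d)^{-1})$. This matrix is nonnegative,
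preserves the sum of the entries of a vector, and satisfies $Md=d$. Let
$[p]_\epsilon$ be the vector obtained from $p$ by setting to zero the entries of
density less than $\epsilon$.

Fix a target conductance $\phi\in(0,1)$ and a number of steps $T$, and put
\[
  \ell=\lceil\log_2m\rceil,\qquad L=\ell+2,\qquad f_1(\phi)=\frac1{280\,LT}.
\]
Spielman and Teng take $T$ to be
\[
  t_{last}=(\ell+1)\left\lceil\frac2{\phi^2}\ln\bigl(200L\sqrt m\bigr)\right\rceil .
\]
Our analysis needs only that
\begin{equation}\label{eq:T}
  T\ge 12L/\phi^2 .
\end{equation}

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
$C=\Nib(G,v,\phi,b)$, for a vertex $v$ and an integer $b\ge0$.
\begin{enumerate}
\item Put $\epsilon=1/(1800\,LT\,2^b)$ and $s=1/(140\,L\,2^b)$.
\item Put $q_0=\chi_v$ and $r_0=[q_0]_\epsilon$.
\item For $t=1,\dots,T$:
  \begin{enumerate}
  \item Compute $q_t=Mr_{t-1}$, $r_t=[q_t]_\epsilon$ and
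        $H_t=\{u: q_t(u)\ge s\,d(u)\}$.
  \item Stop and return a sweep set $C$ of $q_t$, contained in the support of
        $r_t$, if there is one with
    \begin{itemize}
    \item[(C.1)] $\Phi(C)\le\phi$,
    \item[(C.2)] $\mu(C)\le\frac56\mu(V)$,
    \item[(C.3)] $\mu(C)\ge2^b$, and
    \item[(C.4)] $\mu(H_t)\ge2^b$.
    \end{itemize}
  \end{enumerate}
\item Return $\emptyset$.
\end{enumerate}
\end{minipage}}
\medskip

Condition (C.4) restates the condition $I_x(q_t,2^b)\ge s$ of~\cite{ST}. The
restriction to the support of $r_t$ is made in their implementation. It matters
only for the running time: our proofs of (N.1)--(N.3) hold with or without it.
The case $T=t_{last}$ of the next theorem is~\cite[Theorem~2.1]{ST}.

\begin{theorem}[\texttt{Nibble}]\label{thm:nibble}
Let $T$ be $t_{last}$, or any integer satisfying~\eqref{eq:T}. Then $\Nib$ can be
implemented to run in time $O(2^bT^2L^2)$, and it has the following properties.
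\begin{itemize}
\item[\rm(N.1)] Every nonempty output $C$ has $\Phi(C)\le\phi$ and
  $\mu(C)\le\frac56\mu(V)$.
\item[\rm(N.2)] For every set $S$ with
  \begin{equation}\label{eq:S}
    \mu(S)\le\tfrac23\mu(V)\quad\text{and}\quad\Phi(S)\le f_1(\phi),
  \end{equation}
  there is a set $S^g\subseteq S$ for which
  \begin{itemize}
  \item[\rm(N.2.a)] $\mu(S^g)\ge\mu(S)/2$, and
  \item[\rm(N.2.b)] if $v\in S^g$ and $C=\Nib(G,v,\phi,b)$ is nonempty, then
    $\mu(C\cap S)\ge2^{b-1}$.
  \end{itemize}
\item[\rm(N.3)] There is a partition $S^g_0,\dots,S^g_\ell$ of $S^g$ such that
  $\Nib(G,v,\phi,b)\ne\emptyset$ for all $v\in S^g_b$.
\end{itemize}
\end{theorem}

For $T=t_{last}$, the running time is $O(2^b\log^6m/\phi^4)$ and
$f_1(\phi)=\Omega(\phi^2/\log^3m)$. For $T=\lceil12L/\phi^2\rceil$, these improve
to $O(2^b\log^4m/\phi^4)$ and $\Omega(\phi^2/\log^2m)$.

\subsection{Basic Inequalities about Random Walks}

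Let $p_t=M^t\chi_v$ be the distribution of the walk without truncation.

\begin{proposition}[Truncation]\label{pro:trunc}
For all $t$, we have $p_t-t\epsilon d\le q_t\le p_t$.
\end{proposition}
\begin{proof}
Multiplying $q_t-\epsilon d\le r_t\le q_t$ by $M$ gives
$Mq_t-\epsilon d\le q_{t+1}\le Mq_t$. Now use induction and $Md=d$.
\end{proof}

\begin{proposition}[Escape]\label{pro:escape}
For $v\in S$, let $e(v)$ be the probability that the walk from $v$ leaves $S$
during its first $T$ steps. Then $\sum_{v\in S}d(v)e(v)\le T\,\partial(S)/2$.
\end{proposition}
\begin{proof}
Start the walk from the stationary distribution $d/\mu(V)$. Each step goes from
$S$ to $V-S$ with probability $\partial(S)/(2\mu(V))$. With probability at least
$\sum_{v\in S}d(v)e(v)/\mu(V)$, one of the first $T$ steps does so. Apply the
union bound.
\end{proof}

\subsection{The Analysis of \texttt{Nibble}}

Fix a set $S$ satisfying~\eqref{eq:S}. Step~1 defines $S^g$ and proves (N.2).
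Step~2 proves an inequality about level sets that involves neither $S$ nor the
algorithm. Step~3 deduces (N.3) from it.

\subsection*{Step 1: Good starting vertices}

Let $S^g=\{v\in S: e(v)\le 1/(280L)\}$. As $q_t\le p_t$, every run of
\texttt{Nibble} from a vertex of $S^g$ has
\begin{equation}\label{eq:leak}
  q_t(V-S)\le\frac1{280L}\qquad\text{for all }t\le T.
\end{equation}

\begin{lemma}[N.2]\label{lem:good}
The set $S^g$ satisfies {\rm(N.2.a)} and {\rm(N.2.b)}.
\end{lemma}
\begin{proof}
Since $\partial(S)\le f_1(\phi)\mu(S)$, Proposition~\ref{pro:escape} gives
$\sum_{v\in S}d(v)e(v)\le\mu(S)/(560L)$. So (N.2.a) follows from Markov's
inequality.

Suppose that a run from $v\in S^g$ returns $C$ at time $t$. By~\eqref{eq:leak},
\begin{equation}\label{eq:H}
  \mu(H_t-S)\le q_t(V-S)/s\le2^{b-1}.
\end{equation}
The sweep sets $C$ and $H_t$ are nested, so $\mu(C\cap H_t)\ge2^b$ by (C.3) and
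(C.4). Subtracting~\eqref{eq:H} gives $\mu(C\cap S)\ge2^{b-1}$.
\end{proof}

\subsection*{Step 2: The total expansion of level sets}

For a nonempty set $C$, let $\rho(C)=\min\bigl(\partial(C)/\mu(C),\,1/2\bigr)$.

\begin{lemma}[Total expansion]\label{lem:total}
Let $q_1,\dots,q_T$ be nonnegative vectors with $q_1(V)\le1$ and
$q_{t+1}\le Mq_t$. Then for every $k>0$,
\[
  \sum_{t=1}^T\ \int_{\{z\ge0\,:\,\mu(C_z(q_t))\ge k\}}
     \rho\bigl(C_z(q_t)\bigr)^2\,dz\ \le\ \frac4k .
\]
\end{lemma}
\begin{proof}
Fix $y>0$, and call $w\in[0,1]^V$ \emph{feasible} if $\ip wd\le y$. For $p\ge0$,
put
\begin{equation}\label{eq:I}
  I(p)=\max_{w\text{ feasible}}\ip wp
      =\int_0^\infty\min\bigl(\mu(C_z(p)),y\bigr)\,dz .
\end{equation}
The second equality follows from~\eqref{eq:layers}. Indeed, every feasible $w$
has $\ip w{d_C}\le\min(\mu(C),y)$, and the $w$ that spends its budget $y$ in
decreasing order of density attains this bound on all level sets at once.

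Let $w$ be feasible, and let $C$ be any set, with $x=\mu(C)$. The vector $Md_C$
lies between $0$ and $d$ and has sum $x$, so $\ip w{Md_C}\le\min(x,y)$. The vector
$2Md_C-d=A\chi_C-d_{V-C}$ is nonpositive outside $C$, while on $C$ it is
nonnegative with sum $x-\partial(C)$. So we also have
$2\ip w{Md_C}\le y+x-\partial(C)$. As $x+y=2\min(x,y)+|x-y|$, the two bounds
combine to give
\begin{equation}\label{eq:oneset}
  \ip w{Md_C}\le\min(x,y)-\tfrac12\Delta_C(y),\qquad\text{where }
  \Delta_C(y)=\bigl(\partial(C)-|\mu(C)-y|\bigr)_+ .
\end{equation}
Integrate this over the level sets of $q_t$, using~\eqref{eq:layers}
and~\eqref{eq:I}, and then maximize over $w$:
\[
  I(Mq_t)\le I(q_t)-\frac12\int_0^\infty\Delta_{C_z(q_t)}(y)\,dz .
\]
We have $I(q_{t+1})\le I(Mq_t)$, $I(q_1)\le1$ and $I\ge0$. So these inequalities
telescope to
\begin{equation}\label{eq:telescope}
  \sum_{t=1}^T\int_0^\infty\Delta_{C_z(q_t)}(y)\,dz\le2\qquad\text{for every }y>0.
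\end{equation}

Now multiply~\eqref{eq:telescope} by $y^{-2}$ and integrate over $y\ge k/2$. The
right side becomes $4/k$. On the left, consider a set $C$ of volume $x\ge k$, and
let $h=\rho(C)x$. Then $h\le\partial(C)$ and $x-h\ge k/2$, so $C$ contributes
\[
  \int_{k/2}^\infty\frac{\Delta_C(y)}{y^2}\,dy
  \ \ge\ \int_{x-h}^{x+h}\frac{h-|x-y|}{y^2}\,dy
  \ \ge\ \frac{h^2}{x^2}=\rho(C)^2 .
\]
The second inequality holds because $y^{-2}$ is convex and the numerator is a
triangle of area $h^2$ centered at $x$. All other sets contribute nonnegative
amounts.
\end{proof}

\subsection*{Step 3: Some scale succeeds}

We first note that a rejected set must either expand or have a large part
outside $S$.

\begin{proposition}[Rejected sets]\label{pro:reject}
If a nonempty set $C$ violates {\rm(C.1)} or {\rm(C.2)}, then
\[
  1\le\frac4{\phi^2}\,\rho(C)^2+10\,\frac{\mu(C-S)}{\mu(C)} .
\]
\end{proposition}
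\begin{proof}
Let $\eta=\mu(C-S)/\mu(C)$. We may assume $\eta<1/10$. From
$(1-\eta)\mu(C)\le\mu(S)\le\frac23\mu(V)$, we see that $C$ satisfies (C.2) and
that $\mu(V-C)\ge\frac12(1-3\eta)\mu(C)$. So $C$ violates (C.1), and therefore
$\rho(C)\ge\frac\phi2(1-3\eta)$. Finally, $(1-3\eta)^2\ge1-10\eta$.
\end{proof}

\begin{lemma}[N.3]\label{lem:success}
Assume~\eqref{eq:T}. For every $v\in S^g$, there is a $b\in\{0,\dots,\ell\}$ with
$\Nib(G,v,\phi,b)\ne\emptyset$.
\end{lemma}
\begin{proof}
Suppose that there is not. List the densities of $p_t$ in decreasing order,
repeating the density at $u$ exactly $d(u)$ times, and call the list
$a_t(1)\ge\dots\ge a_t(2m)$. Its sum is $1$.

Fix $k\in\{1,\dots,2m\}$. Choose $b\in\{0,\dots,\ell\}$ with
$2^b\le k\le2^{b+1}$, and let $q_t$, $\epsilon$ and $s$ come from the run with
this $b$. Consider a level set $C=C_z(q_t)$ with $1\le t\le T$ and
\begin{equation}\label{eq:range}
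  s\le z<a_t(k)-T\epsilon .
\end{equation}
By Proposition~\ref{pro:trunc}, $C$ contains every vertex at which $p_t$ has
density at least $a_t(k)$, so $\mu(C)\ge k\ge2^b$. Also $C\subseteq H_t$, and
$H_t$ lies in the support of $r_t$. Hence the algorithm tests $C$, and (C.3) and
(C.4) hold. Since the run fails, $C$ violates (C.1) or (C.2), and
Proposition~\ref{pro:reject} gives
\[
  1\le\frac4{\phi^2}\,\rho(C)^2+\frac{10}k\,\mu(C-S).
\]
Integrate this over the range~\eqref{eq:range}, which may be empty, and average
over $t$. Lemma~\ref{lem:total} bounds the first term on the right. For the second,
\eqref{eq:layers} and~\eqref{eq:leak} give
$\int_0^\infty\mu(C_z(q_t)-S)\,dz=q_t(V-S)\le1/(280L)$. Thus
\[
  \frac1T\sum_{t=1}^Ta_t(k)
  \le s+T\epsilon+\frac{16}{\phi^2Tk}+\frac1{28Lk}
  \le\Bigl(\frac1{70}+\frac1{900}+\frac43+\frac1{28}\Bigr)\frac1{Lk}
  <\frac{1.4}{Lk},
\]
where we used $2^b\ge k/2$ and~\eqref{eq:T}.

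Now sum over $k$. The left sides add up to $1$. But
\[
  \sum_{k=1}^{2^{\ell+1}}\frac1k\le\frac{25}{12}+(\ell-1)\ln2<0.7L ,
\]
so the right sides add up to less than $0.98$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nibble}}

Property (N.1) is enforced by the algorithm, and (N.2) is Lemma~\ref{lem:good}.
When~\eqref{eq:T} holds, Lemma~\ref{lem:success} gives (N.3): put each $v\in S^g$
in $S^g_b$ for the least $b$ that succeeds. This covers $T=t_{last}$ whenever
$m>4$. In that case $\ell\ge3$ and $2\ln(200L\sqrt m)>2\ln2000>15$, so
$\phi^2t_{last}\ge15(\ell+1)\ge12L$.\footnote{For $m\le4$ and $T=t_{last}$, (N.3)
can be seen directly. Here $\Phi(S)<1/4$ forces $\partial(S)=0$. So the component
$K$ of any $v\in S$ lies in $S$, has volume at most $5$, and has at most three
vertices. All nonzero densities of $p_0,p_1,p_2$ are at least $1/500>\epsilon$, so
$r_2=q_2=p_2$. This vector has support $K$ and a density of at least $1/5$
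somewhere. Thus $K$ passes all four tests for $b=0$ and $t=2$.}

For the running time, note that $r_t$ has sum at most $1$, so its support has
volume at most $1/\epsilon$. Store the nonzero entries of each vector in a balanced
search tree. To compute $q_t$, scan the edges at the support of $r_{t-1}$. To test
the sweep sets, sort the support of $r_t$ and add its vertices one at a time,
scanning their edges to update $\mu$ and $\partial$. An iteration therefore takes
time $O(L/\epsilon)$, and the total is $O(TL/\epsilon)=O(2^bT^2L^2)$. \qed

\paragraph{A more natural stopping rule.}
Spielman and Teng point out that it would be more natural to replace (C.4) by
$C\subseteq H_t$, but that their proof does not permit it. Ours does,
under~\eqref{eq:T}, since Lemma~\ref{lem:success} uses only subsets of $H_t$. With
this rule, \eqref{eq:H} and (C.3) show that every nonempty output from $v\in S^g$
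has at least half of its volume in $S$. Now draw $v$ from $S$ according to degree,
and try $b=0,1,\dots,\ell$ in turn. With probability at least $1/2$, this finds a
set $C$ with $\Phi(C)\le\phi$ and $\mu(C\cap S)\ge\mu(C)/2$, in time
$O(\mu(C)T^2L^2)$.

\section{Nearly Linear-Time Graph Partitioning}\label{sec:partition}

In this section, $T$ is given throughout by one of the two formulas $t_{last}$
and $\lceil12L/\phi^2\rceil$, evaluated for the graph on which \texttt{Nibble} is
called. For $W\subseteq V$, let $G[W]$ be the subgraph induced on $W$, with
self-loops added to restore the original degrees. Passing from $G$ to $G[W]$ cannot
increase $L$ or $T$, and so cannot decrease $f_1(\phi)$.

\subsection{Procedure \texttt{Random Nibble}}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
$C=\mathtt{RandomNibble}(G,\phi)$
\begin{enumerate}
\item Draw $v\in V$ with probability $d(v)/\mu(V)$.
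\item Draw $b\in\{1,\dots,\ell\}$ with probability $2^{-b}/(1-2^{-\ell})$.
\item Put $C=\Nib(G,v,\phi,b)$.
\item If $C=\emptyset$, put $C=\Nib(G,v,\phi,0)$.
\end{enumerate}
\end{minipage}}
\medskip

Line~4 does not appear in~\cite{ST}, where $b=0$ is allowed in (N.3) but is never
drawn. Some such line is needed: if the edges of $G$ are just one self-loop at
each vertex, then (C.4) fails for all $b\ge1$.

\begin{lemma}[\texttt{Random Nibble}]\label{lem:random}
$\mathtt{RandomNibble}$ takes expected time $O(T^2L^3)$, and its output $C$
satisfies {\rm(N.1)}. For every $S$ satisfying~\eqref{eq:S},
\[
  \E[\mu(C\cap S)]\ge\frac{\mu(S)}{4\mu(V)} .
\]
\end{lemma}
\begin{proof}
Each value of $b$ contributes $O(T^2L^2)$ to the expected time, and so does
line~4. Property (N.1) is inherited from \texttt{Nibble}.

Condition on $v\in S^g_i$. If $i\ge1$, then $b=i$ with probability at least
$2^{-i}$, and in that event $\mu(C\cap S)\ge2^{i-1}$ by (N.3) and (N.2.b). If
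$i=0$, then $C$ is always nonempty, so $\mu(C\cap S)\ge1/2$. In both cases the
conditional expectation is at least $1/2$. By (N.2.a), $v\in S^g$ with probability
at least $\mu(S)/(2\mu(V))$.
\end{proof}

\subsection{\texttt{Partition}}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
$D=\mathtt{Partition}(G,\theta,p)$, for $\theta,p\in(0,1)$.
\begin{enumerate}
\item Put $\phi=\theta/7$, $\kappa=\lceil\log_2(1/p)\rceil$, $W_0=V$ and $j=0$.
\item While $j<12m\kappa$ and $\mu(W_j)\ge\frac34\mu(V)$, increase $j$ by one and put
  \[
    D_j=\mathtt{RandomNibble}(G[W_{j-1}],\phi),\qquad W_j=W_{j-1}-D_j .
  \]
\item Return $D=V-W_j$.
\end{enumerate}
\end{minipage}}
\medskip

Let $f_2(\theta)=f_1(\theta/7)/2$. For $T=t_{last}$, the next theorem
is~\cite[Theorem~3.2]{ST}, with expected running time
$O(m\kappa\log^7m/\theta^4)$. For the shorter walk, the time is
$O(m\kappa\log^5m/\theta^4)$ and $f_2(\theta)=\Omega(\theta^2/\log^2m)$.

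\begin{theorem}[\texttt{Partition}]
$\mathtt{Partition}$ takes expected time $O(m\kappa T^2L^3)$, and its output $D$
has the following properties.
\begin{itemize}
\item[\rm(P.1)] $\mu(D)\le\frac78\mu(V)$.
\item[\rm(P.2)] If $D$ is nonempty, then $\Phi(D)\le\theta$.
\item[\rm(P.3)] Let $S$ be any set with $\mu(S)\le\mu(V)/2$ and
  $\Phi(S)\le f_2(\theta)$. With probability at least $1-p$,
  \[
    \mu(D)\ge\mu(V)/4\qquad\text{or}\qquad\mu(D\cap S)\ge\mu(S)/2 .
  \]
  In either case, $\mu(D)\ge\mu(S)/2$.
\end{itemize}
\end{theorem}
\begin{proof}
To work in $G[W_j]$, mark the removed vertices and treat edges to them as
self-loops. To draw a starting vertex, draw from $V$ according to degree until an
unmarked vertex appears, which takes at most $4/3$ trials in expectation. The time
bound now follows from Lemma~\ref{lem:random}.

The last iteration starts with volume at least $\frac34\mu(V)$ and, by (N.1),
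leaves at least a sixth of it. So $\mu(V-D)\ge\mu(V)/8$, which is (P.1). Every edge
leaving $D$ joins some $D_j$ to $W_j$, so (N.1) also gives
$\partial(D)\le\sum_j\phi\,\mu(D_j)=\phi\,\mu(D)$. Together with
$\mu(V-D)\ge\mu(D)/7$, this proves (P.2).

For (P.3), keep $W_j$ constant after the loop ends, and define
\[
  X_j=\begin{cases}
    \mu(S\cap W_j)&\text{if $\mu(W_j)\ge\frac34\mu(V)$ and $\mu(S\cap W_j)>\frac12\mu(S)$,}\\
    0&\text{otherwise.}
  \end{cases}
\]
Once $X_j$ is zero it stays zero, and the conclusion of (P.3) holds if
$X_{12m\kappa}=0$.

Suppose that $j<12m\kappa$ and $X_j>0$. Then
$\mu(S\cap W_j)\le\frac12\mu(V)\le\frac23\mu(W_j)$. Moreover, both $S\cap W_j$ and
$W_j-S$ have volume at least $\mu(S)/2$, the latter because
$\mu(W_j-S)\ge\mu(V)/4$. At most $\partial(S)$ edges join these two sets. So the
conductance of $S\cap W_j$ in $G[W_j]$ is at most $2\Phi(S)\le f_1(\phi)$, and
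Lemma~\ref{lem:random} applies to it. This gives
\[
  \E[X_{j+1}\mid W_j]\le X_j-\frac{X_j}{4\mu(W_j)}\le\Bigl(1-\frac1{8m}\Bigr)X_j .
\]
Hence $\E[X_{12m\kappa}]\le e^{-3\kappa/2}\mu(S)\le4^{-\kappa}\mu(S)$. A nonzero
$X_j$ exceeds $\mu(S)/2$, so Markov's inequality yields
$\Pr[X_{12m\kappa}\ne0]\le2\cdot4^{-\kappa}\le2^{-\kappa}\le p$.
\end{proof}

\end{document}
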